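# Inconsistency of a Bayesian nonparametric test of equality against likelihood ratio ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Jauch, Barrientos, Peña and Matteson proposed a test of equality against likelihood ratio ordering in which one density is a mixture of truncations of the other. We show that the test is inconsistent under the null hypothesis, even for balanced samples, when its Dirichlet process priors have the centred normal inverse-gamma base measures they recommend. Our main example is a unit-variance Gaussian location mixture with finite moments of all orders. When both samples come from it, the posterior probability of equality tends to zero almost surely, faster than any power of the total sample size $N$. This holds for all values of the remaining hyperparameters, although the posterior for the pair of densities is weakly consistent. Two further examples limit the possible remedies. For any full-support prior on the truncation points, some heavy-tailed density makes the posterior probability of the true null decay at least as fast as any prescribed subexponential rate. When the two base measures coincide, some bounded sub-Gaussian density drives it below $\exp(-\eta N^{2/3})$ infinitely often, for a constant $\eta>0$.

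## 1 Introduction

Two distribution functions $F$ and $G$, with densities $f$ and $g$, are likelihood ratio ordered when $f/g$ is non-increasing. Jauch et al. (2021) showed that, under mild regularity, this is equivalent to the representation

$$
f(x)=g(x)\,r(x),\qquad r(x)=\theta+(1-\theta)\int_x^\infty \frac{u(s)}{G(s)}\,ds. \tag{1}
$$

Here $\theta\in[0,1]$, and $u$ is the density of a random point above which $g$ is truncated. They assigned Dirichlet process mixture priors to $g$ and $u$. By adding a prior point mass at $\theta=1$, they obtained a test of $H_0:F=G$ against the ordered alternative.

Their posterior consistency theorem assumes that the true $\theta$ is less than one. Under its hypotheses, a false null is eventually rejected. They state no theorem for a true null, but in their simulations the posterior probability of $H_0$ increases with the sample size. It is natural to ask whether the theorem extends to this case, so that the test is consistent for every sufficiently regular common density.

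This article shows that it does not. To see why, consider a Gaussian component fitted to observations spread over $[-2M,-M]$. Its standard deviation is of order $M$, so it puts a fixed fraction of its mass far to the right of zero. If there are no observations there, this mass is wasted. The alternative can truncate it away and renormalize, which raises the likelihood of the first sample. One truncation removes the waste of all such components at once, and costs only $O(\log N)$ in log prior probability. The difficulty is that the null model can also reduce the waste, by adding components. We construct a density for which, at every large sample size, the posterior leaves much of the waste in place.

General results on nonparametric Bayes factors do not settle the question. Dass and Lee (2004) treat a point null, and McVinish et al. (2009) a parametric null. Walker et al. (2004) separate models by their Kullback–Leibler support, whereas in our main example both hypotheses support the truth. Ghosal et al. (2008) give sufficient conditions based on comparing prior concentration. Chib and Kuffner (2016) review this literature, and Holmes et al. (2015) study two-sample tests based on Pólya trees. Examples of inconsistent posteriors go back to Freedman (1963) and Diaconis and Freedman (1986); Linero (2026) gives a recent one. Closest in spirit is the work of Miller and Harrison (2014), in which a standard Dirichlet process mixture is inconsistent for the number of components. We know of no earlier inconsistency result for the test considered here.

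We give three constructions, all with a centred normal inverse-gamma base measure for $g$. The first is smooth, has all moments, and defeats the recommended prior at all large sample sizes. The second uses heavy tails to defeat any full-support prior on $(u,\theta)$. The third has sub-Gaussian tails and defeats the recommended prior along a subsequence. All proofs are in the supplementary material.

## 2 The testing problem

### 2.1 Overview

We first specify the prior and the sampling scheme. We then give a lower bound on the Bayes factor that involves only the pooled data and the size of the first sample.

### 2.2 The prior and the Bayes factor

Write $\phi_{\mu,\sigma^2}$ for a Gaussian density, $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $U$ for the distribution function of $u$. We use the following conditions on the prior $\Pi$.

**C1.** $g=\int\phi_{\mu,\sigma^2}\,dP_1$, where $P_1$ is a Dirichlet process with precision $\alpha$ and base measure $H$. Under $H$, $\sigma^2$ is inverse-gamma with shape $a$ and scale $b$, and $\mu\mid\sigma^2\sim\mathrm{Normal}(0,\sigma^2/c)$.

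**C2.** The pair $(u,\theta)$ is independent of $g$, and $0<\Pi(\theta=1)<1$.

**C3.** The prior for $u$ has the form in C1, possibly with other hyperparameters. The weight $\theta$ is independent of $u$ and has full support on $[0,1]$.

The default prior of Jauch et al. (2021) has $\alpha=a=b=c=1$ for both densities and a uniform slab for $\theta$. As in their theory, the Dirichlet processes are not truncated.

Let $Z_1,Z_2,\ldots$ be independent with density $p$. For each $N$, the first $N$ observations are split into samples $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$. Throughout, $q\in(0,1)$ is fixed and we consider splits with $n\ge qN$. When the split is independent of the observations, $H_0$ is true. We write $\ell=\log N$.

Let $Q$ be the posterior for $g$ under $H_0$, which depends only on the pooled data. Let $\Pi_1$ be the prior for $(u,\theta)$ given $\theta<1$. By (1), the Bayes factor against $H_0$ is

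$$
B_N=\iint\prod_{i=1}^n r(X_i)\,Q(dg)\,\Pi_1(du,d\theta). \tag{2}
$$

The posterior probability of $H_0$ is at most a constant multiple of $1/B_N$.

### 2.3 A lower bound from loose clusters

Under $Q$, the observations are partitioned into clusters according to their mixture components. For a cluster $S$, define

$$
V_S=\min_\mu\Big\{2b+c\mu^2+\sum_{i\in S}(Z_i-\mu)^2\Big\},\qquad \hat\sigma_S^2=V_S/|S|,
$$

and let $\hat\mu_S$ be the minimizer. For $K,s>0$, call $S$ *$(K,s)$-loose* if $|\hat\mu_S|\le K\hat\sigma_S$ and $\hat\sigma_S\ge s$. The component of such a cluster typically puts a fixed fraction of its mass above $s$.

**Proposition 2.1.** *Assume C1 and C2. For each $K$ there is $\eta_K>0$, depending only on $K$ and $a$, such that the following holds for all large $N$. Suppose that $\max_{i\le N}Z_i\le s_1<s_2$. Suppose also that, with $Q$-probability at least $1/2$, at least $\Lambda$ observations lie in $(K,s_2)$-loose clusters. Then, with $\delta=\eta_K\Lambda/N$,*

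$$
B_N\ge\tfrac14\,e^{n\delta/4}\;\Pi_1\{U(s_2)-U(s_1)\ge1-\delta,\ \theta\le1/2\}.
$$

*If C3 holds, $(s_1,s_2)=(\ell,\ell^2)$ and $\delta\ge1/N$, the last factor is at least $N^{-C}$, where $C$ depends only on the prior.*

## 3 The counterexamples

### 3.1 Overview

Call a density $p$ *regular* if it is continuous and bounded, satisfies $p\ge\phi/2$, and has finite moments of all orders. Then $|\log p(x)|\le C(1+x^2)$, so $p$ meets the conditions B3–B6 placed on the true $g$ in Theorem 3.2 of Jauch et al. (2021). Those conditions put $p$ in the Kullback–Leibler support of the prior for $g$ (Tokdar, 2006, Theorem 3.2). Because $\Pi(\theta=1)>0$, the theorem of Schwartz (1965) then gives weak consistency of the posterior for $(f,g)$ at $(p,p)$, in their formulation with Bernoulli sample labels.

The densities in Sections 3.2 and 3.4 are regular. For them, estimation succeeds and testing fails.

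### 3.2 A smooth density with all moments

For integers $j\ge3$, put

$$
k_j=j(\log j)^2,\qquad M_j=\exp\{j(\log j)^4\},\qquad \tau_j=j(\log j)^5,\qquad \Delta_j=\lceil\log j\rceil^2 .
$$

Let $\mathcal T_j$ be the set of integers $t\in[\tau_j,\tau_j+j]$ with $t\equiv j \pmod{\Delta_j}$. For each $t\in\mathcal T_j$, assign probability $k_je^{-t}$ to each of the two points

$$
x_{j,t}=-M_j\Big(1+\frac{t-\tau_j}{2j}\Big)\qquad\text{and}\qquad 2x_{j,t}.
$$

These probabilities sum to less than $1/2$. Assign the remainder to zero, and let $p_*$ be the convolution of this discrete law with $\phi$. Since $\log M_j=o(\tau_j)$, all moments are finite and $p_*$ is regular.

**Theorem 3.1.** *Assume C1–C3 and let $p=p_*$. There is $\eta>0$ such that, almost surely, for all large $N$ and every split with $n\ge qN$,*

$$
\log B_N\ge\eta\,\frac{(\log N)^2}{(\log\log N)^{15}}.
$$

*In particular, the posterior probability of $H_0$ tends to zero faster than any power of $N$. The same holds if the data are first standardized by the pooled mean and standard deviation.*

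The density $p_*$ does not depend on the hyperparameters. Standardization is the preprocessing step that Jauch et al. (2021) recommend. Because the bound holds for every split, the test favours a decreasing ratio $f/g$ even if we give the $n$ largest observations to the first sample.

The pair $x_{j,t},2x_{j,t}$ plays its part when $\log N\approx t$. It then holds too few observations to justify two components, so the posterior covers it loosely. Later the two points receive narrow components of their own, and a new pair at the same scale takes over. Reusing each scale in this way keeps the moments finite.

### 3.3 Other priors for the truncation points

One might hope to repair the test by making distant truncations less probable. This cannot succeed for all densities. We need only the condition

$$
\rho(\delta):=\Pi_1\{U(1)-U(0)\ge1-\delta,\ \theta\le1/2\}>0\qquad\text{for all }\delta>0. \tag{3}
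$$

It holds whenever $\Pi_1$ has full weak support, and in particular under conditions A1–A3 of Jauch et al. (2021).

**Theorem 3.2.** *Assume C1 and C2. The following bounds hold almost surely, for all large $N$ and every split with $n\ge qN$.*

*(a) If C3 holds and $Z_i=-e^{T_i}$ with $T_i$ standard Cauchy, then $\log B_N\ge N^{1/2-\epsilon}$ for each fixed $\epsilon>0$.*

*(b) If (3) holds and $\epsilon_N\to0$, there is a density $p$ on $(-\infty,0)$, depending on $\Pi_1$ and $(\epsilon_N)$, for which $\log B_N\ge N\epsilon_N$.*

### 3.4 A sub-Gaussian density

A stronger tail assumption is another possible remedy. The next result shows that sub-Gaussian tails are not enough.

**Theorem 3.3.** *Assume C1–C3, with the same base measure for $g$ and $u$. There are $\eta>0$ and a regular Gaussian mixture density $p$, depending on the prior and on $q$, such that $\int e^{x^2/20}p(x)\,dx<\infty$ and the following holds. If the splits are independent of the observations and $n\ge qN$ for all large $N$, then almost surely*

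$$
\log B_N\ge\eta N^{2/3}\qquad\text{for infinitely many }N.
$$

The mechanism here is different. The right tail of $p$ contains narrow, slightly skewed bumps. Under $H_0$, fitting the skewness of a bump requires a second narrow component, which the base measure penalizes heavily. The alternative can fit it for the first sample with a much wider component of $u$, at far lower prior cost.

## 4 Connections to other problems

A decreasing ratio $f/g$ also describes a sample subject to monotone selection bias. When a possibly biased sample is compared with an unbiased one using this prior, our examples give overwhelming evidence for a selection effect that does not exist.

The bounds in Theorems 3.1 and 3.2 ignore the sample labels, which suggests calibrating by permutation. Let $\bar B_N$ be the average of $B_N$ over all splits with the given sample sizes. By exchangeability, $B_N/\bar B_N$ has expectation one under every null density. It therefore exceeds $1/\gamma$ with probability at most $\gamma$.

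Our results are asymptotic, and the proofs require very large samples. They do not conflict with the simulations of Jauch et al. (2021), and we do not claim that the rates are sharp. We leave open whether the test is consistent for Gaussian data, whether a sub-Gaussian density can defeat it at all large sample sizes, and whether a nonconjugate base measure for $g$ restores consistency.

# Supplementary material

## The posterior under the null hypothesis

Unless stated otherwise, $C$ is a positive constant that depends only on the prior and may change from line to line.

Write $P_1=\Xi/|\Xi|$, where $\Xi$ is a gamma random measure with total mass $|\Xi|$. Its weights $w$ and atoms $\vartheta=(\mu,\sigma^2)$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}\,dw\,H(d\vartheta)$. Put

$$
\lambda(x)=\int\phi_\vartheta(x)\,\Xi(d\vartheta),\qquad \mathcal L(\Xi)=\prod_{i=1}^N\lambda(Z_i).
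$$

Under the prior, $|\Xi|$ is independent of $P_1$. We may therefore take $Q$ to be the law of $\Xi$ tilted by $\mathcal L$, with $g=\lambda/|\Xi|$. Given $\Xi$, observation $i$ is allocated to an atom drawn from $\phi_\vartheta(Z_i)\Xi(d\vartheta)/\lambda(Z_i)$.

We use the standard conjugate description of this law (see Lo, 1984). The probability of a partition is proportional to $\prod_S W(S)$, where, for $k=|S|$,

$$
W(S)=\alpha\,(k-1)!\;\pi^{-k/2}\Big(\frac{c}{c+k}\Big)^{1/2}\frac{(2b)^a\,\Gamma(a+k/2)}{\Gamma(a)\,V_S^{\,a+k/2}}. \tag{4}
$$

Given the partition, $|\Xi|\sim\mathrm{Gamma}(N+\alpha,1)$, the atom of $S$ has a $\mathrm{Gamma}(k,1)$ weight, and

$$
V_S/\sigma_S^2\sim\chi^2_{2a+k},\qquad \mu_S\mid\sigma_S\sim\mathrm{Normal}\{\hat\mu_S,\sigma_S^2/(c+k)\}. \tag{5}
$$

The definition of $V_S$ gives

$$
V_S\ge c\hat\mu_S^2,\qquad V_S\ge\frac{c}{1+c}\max_{i\in S}Z_i^2. \tag{6}
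$$

By Chebyshev's inequality, at least three quarters of the members of $S$ lie within $2\hat\sigma_S$ of $\hat\mu_S$.

## Proof of Proposition 2.1

Condition on a partition with at least $\Lambda$ observations in loose clusters. Let $D^2=10(2a+1)$. For each loose cluster $S$, consider the events

$$
\hat\sigma_S\le D\sigma_S,\qquad \mu_S\ge\hat\mu_S-2\sigma_S,\qquad \text{the weight of $S$ is at least }|S|/100.
$$

They fail with probabilities at most $0.1$, $0.03$ and $0.03$, respectively. If all three occur, $S$ contributes at least $\kappa|S|/100$ to $\int_{s_2}^\infty\lambda$, where $\kappa=\Phi\{-(K+1)D-2\}$.

By Markov's inequality, with probability at least $0.68$ the clusters for which all three occur contain at least $\Lambda/2$ observations. Also $|\Xi|\le2N$ with probability tending to one. Take $\eta_K=\kappa/800$. Removing the conditioning gives

$$
Q\{1-G(s_2)\ge2\delta\}\ge1/4.
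$$

On this event, if $U(s_2)-U(s_1)\ge1-\delta$ and $\theta\le1/2$, then for every $x\le s_1$,

$$
r(x)\ge\theta+(1-\theta)\frac{1-\delta}{1-2\delta}\ge1+\frac\delta2\ge e^{\delta/4}.
$$

The first claim follows from (2).

For the second claim, require the first stick-breaking weight of $u$ to exceed $1-1/(2N)$. Require its atom to satisfy $\ell\le\sigma\le2\ell$ and $2\sqrt\ell\le\mu/\sigma\le2\sqrt\ell+1$. These requirements and $\theta\le1/2$ have joint probability at least $N^{-C}$. Such a component puts mass at most $N^{-2+o(1)}$ outside $[\ell,\ell^2]$, so $U(\ell^2)-U(\ell)\ge1-1/N$. ∎

## Proof of Theorem 3.1

We first describe the data. Two lemmas then control the posterior intensity $\lambda$, and a third uses them to restrict which observations can share a cluster. A merging argument finishes the proof.

### The data

Call the support points of the discrete law in Section 3.2 *sites*. Each observation is a site plus standard Gaussian noise. The sites with first index $j$ form *zone* $j$, which lies in $[-3M_j,-M_j]$. We count the site zero as the lowest zone.

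Let $t=\lfloor\ell\rfloor$, and call zone $j$ *active* if $t\in\mathcal T_j$. In an active zone, sites with second index equal to $t$, less than $t$ or greater than $t$ are called *current*, *earlier* or *later*. The same words describe their observations.

The indices satisfying $\tau_j\le t\le\tau_j+j$ form an interval of length asymptotic to $\ell/(\log\ell)^{10}$. On this interval $j\sim\ell/(\log\ell)^5$, and $\Delta_j$ takes at most two values. Hence the number of active zones is asymptotic to $\ell/(\log\ell)^{12}$. Uniformly over them,

$$
k_j\sim\frac{\ell}{(\log\ell)^3},\quad \log M_j\sim\frac{\ell}{\log\ell},\quad \Delta_j\sim(\log\ell)^2,\quad \log\frac{M_{j+1}}{M_j}\sim\log\frac{M_j}{M_{j-1}}\sim(\log\ell)^4. \tag{7}
$$

Almost surely, the following hold for all large $N$.

**D1.** Every observation is within $\ell/2$ of its site and has magnitude at most $N$. At most $\ell^3$ sites are occupied.

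**D2.** In each active zone $j$, each current site has between $k_j/2$ and $3k_j$ observations. Each earlier site has at least $e^{\Delta_j}$, and the later sites have none.

**D3.** For each active $j$, at most $M_j$ observations come from zones $j$ and higher.

To verify these, note that counts are monotone in $N$. It suffices to check them at the two ends of each block $e^t\le N<e^{t+1}$.

A current site has expected count in $[k_j,ek_j]$, and an earlier site has expected count at least $k_je^{\Delta_j}$. Chernoff's bound applies to both. The later sites of zone $j$ have total expected count at most $2(j+1)k_je^{1-\Delta_j}$. Zones $j$ and higher have total expected count at most $e^{2j}$. Sites with second index above $3t$ have total expected count at most $e^{-t}$. Markov's inequality applies to these three counts.

The sites with second index at most $3t$ number $O(t^2)$ and have magnitude $N^{o(1)}$. A Gaussian tail bound controls the noise. After union bounds, all failure probabilities are summable in $t$, so the Borel–Cantelli lemma applies.

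From now on the data are fixed and satisfy D1–D3. "With high probability" means with $Q$-probability tending to one, uniformly over such data.

### Inserting atoms

Let $\Xi'$ be independent of $\Xi$ and consist of $J\le N$ independent atoms from $H$ with independent standard exponential weights. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) gives

$$
\alpha^J\,E\mathcal L(\Xi+\Xi')=E\Big\{\mathcal L(\Xi)\sum w_1\cdots w_J\Big\}.
$$

The expectations are under the prior, and the sum is over ordered $J$-tuples of distinct atoms of $\Xi$. The sum is at most $|\Xi|^J$, whose $Q$-expectation is at most $(N+\alpha+J)^J$. Thus, for large $N$,

$$
E\mathcal L(\Xi+\Xi')\le N^{2J}E\mathcal L(\Xi). \tag{8}
$$

For $s\ge1$, let $R(x,s)$ be the set of atoms with $|\mu-x|\le s$ and $s\le\sigma\le2s$. Direct calculation gives

$$
H\{R(x,s)\}\ge C^{-1}s^{-2a}e^{-Cx^2/s^2},\qquad \phi_\vartheta(z)\ge\frac1{40s}\quad\text{for }\vartheta\in R(x,s),\ |z-x|\le s. \tag{9}
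$$

Apply (8) with $J=1$ and (9) with $R(Z_i,N)$. This gives $E_Q\{1/\lambda(Z_i)\}\le N^C$. Hence, with high probability, $\min_i\lambda(Z_i)\ge N^{-C}$ and $|\Xi|\le2N$.

Say that an atom *reaches* $z$ if $|z-\mu|\le\max(\ell\sigma,1)$. An atom that does not reach $z$ has $\phi_\vartheta(z)\le\ell\phi(\ell)$. With high probability, therefore, such atoms supply a fraction less than $N^{-2}$ of each $\lambda(Z_i)$. It follows that, with high probability, every observation is allocated to an atom that reaches it.

Let $M_*$ be the smallest $M_j$ over active zones. Call an atom *wide* if $\sigma\ge\ell^{-3}\max(|\mu|,M_*)$, and let $\mathcal W$ be the set of wide atoms. Considering separately $|z|\le2\max(|\mu|,M_*)$ and its complement shows that

$$
\phi_\vartheta(z)\le\frac{\ell^3}{\max(|z|,M_*)},\qquad\vartheta\in\mathcal W. \tag{10}
$$

**Lemma 1 (Wide atoms).** *With high probability, $\Xi(\mathcal W)\le\ell^{18}$.*

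*Proof.* List the occupied sites as $x_1,\ldots,x_J$, where $J\le\ell^3$, and put $d_h=\max(|x_h|,M_*)$. Fix $w\ge\ell^{18}$. Consider the event that, for each $h$, the $h$th atom of $\Xi'$ lies in $R(x_h,d_h\ell^{-7})$ and has weight at least $160w\ell^{-4}$. By (9), its probability is at least $\exp(-160w/\ell-C\ell^{17})$.

On this event, $\Xi'$ contributes at least $4w\ell^3/d_h$ to the intensity at every observation from $x_h$. By (10), this is at least the contribution of any wide atoms of total weight at most $2w$. So if also $\Xi(\mathcal W)\le2w$, then

$$
\mathcal L(\Xi)\le\mathcal L(\Xi|_{\mathcal W^c}+\Xi').
$$

Under the prior, $\Xi|_{\mathcal W}$, $\Xi|_{\mathcal W^c}$ and $\Xi'$ are independent, and $\Pi\{\Xi(\mathcal W)>w\}\le2^\alpha e^{-w/2}$. Since $\mathcal L$ is increasing, (8) yields

$$
Q\{w<\Xi(\mathcal W)\le2w\}\le2^\alpha N^{2J}\exp(-w/2+160w/\ell+C\ell^{17})\le e^{-w/4}.
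$$

Summing over $w=2^i\ell^{18}$, $i\ge0$, completes the proof. ∎

**Lemma 2 (Intensity).** *With high probability, every observation $Z_i$ in an active zone $j$ satisfies*

$$
\lambda(Z_i)\ge C^{-1}v^{3/2}N^{-4/v}/M_j,
$$

*where $v$ is the number of observations at its site.*

*Proof.* Let $A$ index the observations at an occupied site $x$ of zone $j$. Put $s=M_j/\sqrt v$, which exceeds $\ell$ by D3. One inserted atom lies in $R(x,s)$ and has weight at least $v$ with probability at least $N^{-1}e^{-Cv}$. By (8) and (9),

$$
E_Q\Big[\Big\{\frac{v}{40s\max_{i\in A}\lambda(Z_i)}\Big\}^v\Big]\le N^3e^{Cv}.
$$

Markov's inequality gives the desired bound for $\max_{i\in A}\lambda(Z_i)$, except with probability $1/N$. There are at most $\ell^3$ occupied sites. It remains to show that $\lambda$ varies by at most a constant factor over each $A$.

Suppose that $i\in A$ is allocated to an atom that reaches $Z_i$ and has $\sigma<\ell^2$. Then $|\mu|\ge3M_j/4$, while observations in lower zones have magnitude at most $M_j/4$. If the cluster $S$ containing $i$ has size $k$, D3 gives

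$$
c\mu^2+\sum_{h\in S}(Z_h-\mu)^2\ge C^{-1}M_j^2\{1+(k-M_j)_+\}\ge C^{-1}kM_j.
$$

By (5), given the partition, $\sigma^{-2}\{2b+c\mu^2+\sum_{h\in S}(Z_h-\mu)^2\}$ has the $\chi^2_{2a+k+1}$ distribution. It exceeds $C^{-1}kM_j\ell^{-4}$ with probability less than $N^{-2}$.

The probability of such an allocation equals the expected fraction of $\lambda(Z_i)$ supplied by such atoms. By Markov's inequality and a union bound, with high probability this fraction is at most $1/4$ for every $i$ in an active zone. At least half of $\lambda(Z_i)$ then comes from atoms with $\sigma\ge\ell^2$ and $|Z_i-\mu|\le\ell\sigma$. For these atoms, $\phi_\vartheta(z)\ge e^{-2}\phi_\vartheta(Z_i)$ whenever $|z-Z_i|\le\ell$. Hence $\min_A\lambda\ge e^{-2}\max_A\lambda/2$. ∎

**Lemma 3 (Separation).** *With high probability, the following holds for every active zone $j$ and every cluster $S$ containing a current observation of that zone. All members of $S$ are current observations of zone $j$ or come from lower zones, and $\hat\sigma_S\ge M_j\ell^{-10}$.*

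*Proof.* An observation from zone $j$ is at distance at least $2M_j/\ell$ from any observation at another site. An atom reaching both has $\sigma\ge M_j/\ell^2$ and $|\mu|\le4M_j+\ell\sigma\le5\ell^2\sigma$, so it is wide. If the other observation is in a higher zone, the atom also has $\sigma\ge M_{j+1}/(4\ell)$.

Condition on a measure $\Xi$ satisfying the conclusions of Lemmas 1 and 2. Consider an earlier site of zone $j$, which has $v\ge e^{\Delta_j}$ observations. By (10), the expected number of them allocated to wide atoms is at most $C\ell^{21}v^{-1/2}$. By (7), the sum over at most $\ell^3$ such sites tends to zero.

A given current observation of zone $j$ is allocated to a wide atom with $\sigma\ge M_{j+1}/(4\ell)$ with probability at most

$$
C\ell^{19}N^{8/k_j}M_j/M_{j+1}=\exp\{-(1+o(1))(\log\ell)^4\}.
$$

There are at most $\ell^2$ current observations. This proves the claim about the members of $S$.

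A cluster of size above $2\ell^{18}$ has weight at most $\ell^{18}$ with conditional probability less than $N^{-2}$, given the partition. By Lemma 1, with high probability every cluster with a wide atom has size at most $2\ell^{18}$. A cluster confined to one current site obeys the same bound, by D2. Now (6) gives $\hat\sigma_S\ge C^{-1}M_j\ell^{-9}$. ∎

### Merging clusters

We compare partitions through a counting argument of the kind used by Miller and Harrison (2014).

Fix an active zone $j$. Call a cluster *small* if it contains a current observation of zone $j$, has at most $8k_j$ members, and has no member of magnitude above $4M_j$. If $S$ is small or is a union of two small clusters, then

$$
C^{-1}M_j^2\le V_S\le C|S|M_j^2.
$$

By (4),

$$
\log W(S)=-(2a+|S|)\log M_j+O(k_j\log k_j).
$$

Merging two small clusters therefore multiplies the probability of a partition by at least $M_j^{2a}e^{-Ck_j\log k_j}$. A given partition arises from at most $6k_j2^{16k_j}$ such merges. Since $k_j\log k_j=o(\log M_j)$, the probability that zone $j$ has two small clusters is at most $M_j^{-a}$. With high probability, then, every active zone has at most one.

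Suppose that this event and the conclusion of Lemma 3 hold. Let $S$ contain a current observation of zone $j$, and suppose it is not $(50,\ell^2)$-loose. Since $\hat\sigma_S\ge M_j\ell^{-10}\ge\ell^2$, we must have $|\hat\mu_S|>50\hat\sigma_S$. At least three quarters of the members of $S$ then have magnitude at least

$$
48\hat\sigma_S>3M_{j-1}+\ell.
$$

These members must be current observations of zone $j$. Thus $|S|\le8k_j$, and $S$ is small. So zone $j$ has at most one cluster of this kind.

Such a cluster cannot contain $k_j/4$ or more observations from each of the two current sites. If it did, we would have $V_S\ge k_jM_j^2/10$. This would give $\hat\sigma_S^2\ge M_j^2/80$ and $|\hat\mu_S|\le4M_j<50\hat\sigma_S$, a contradiction. By D2, at least $k_j/4$ current observations of zone $j$ lie in $(50,\ell^2)$-loose clusters.

Summing over the active zones, we may apply Proposition 2.1 with $(s_1,s_2)=(\ell,\ell^2)$ and

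$$
\Lambda=\sum_{j\text{ active}}\frac{k_j}4\sim\frac{\ell^2}{4(\log\ell)^{15}}.
$$

It gives $\log B_N\ge q\eta_{50}\Lambda/4-C\ell$, as required.

Finally, consider standardized data. The pooled mean and variance converge almost surely to finite limits, the latter positive. Subtracting the mean preserves D1–D3, because the noise is $O(\sqrt\ell)$. Dividing by the standard deviation is equivalent to multiplying the inverse-gamma scale of both base measures by the pooled variance. All our bounds are uniform for these scales in compact subsets of $(0,\infty)$. ∎

## Proof of Theorem 3.2

Let $p$ be supported on $(-\infty,0)$, and let $h$ be the density of $\log|Z_1|$. Suppose there are $\epsilon>0$ and $t_N\ge0$ such that

$$
\sup_{t\ge t_N}h(t)\le N^{-1-\epsilon},\qquad N\pi_N/\ell\to\infty,\qquad\text{where }\pi_N=\int_{t_N}^\infty h. \tag{11}
$$

Fix an integer $J\ge3/\epsilon$. The probability that some interval of length $\log3$ in $[t_N,\infty)$ contains more than $J$ of the values $\log|Z_i|$ is at most $N(2N^{-\epsilon})^J$. This is summable, so almost surely there is no such interval for large $N$. By Chernoff's bound, almost surely at least $N\pi_N/2$ observations have magnitude above $N^2e^{t_N}$ for large $N$.

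Put $K=\max\{4,(2J/c)^{1/2}\}$. We claim that, in every partition, each cluster $S$ containing one of these observations is $(K,N)$-loose.

By (6), $\hat\sigma_S\ge Ne^{t_N}$ for large $N$. Suppose that $|\hat\mu_S|>K\hat\sigma_S$. Then at least half of the members of $S$ have magnitudes in $[|\hat\mu_S|/2,3|\hat\mu_S|/2]$, an interval lying above $e^{t_N}$. Hence $|S|\le2J$. But (6) now gives $c\hat\mu_S^2\le2J\hat\sigma_S^2$, a contradiction. So Proposition 2.1 applies with $\Lambda=N\pi_N/2$ whenever $0\le s_1<s_2\le N$.

For part (a), we may assume $\epsilon<1/2$. Take $t_N=N^{(1+\epsilon)/2}$. Then (11) holds, and $N\pi_N$ is of order $N^{(1-\epsilon)/2}$. The claim follows on taking $(s_1,s_2)=(\ell,\ell^2)$.

For part (b), choose a non-increasing sequence $\pi_N\to0$, with $\pi_1=1$, that decreases so slowly that

$$
\pi_N\ge N^{-1/2},\qquad \epsilon_N=o(\pi_N),\qquad -\log\rho(\pi_N^2)=o(N\pi_N).
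$$

This is possible by (3). Put $t_N=N^3$, and let $h$ spread mass $\pi_N-\pi_{N+1}$ uniformly over $[t_N,t_{N+1})$. Then (11) holds with $\epsilon=1$. With $(s_1,s_2)=(0,1)$, Proposition 2.1 gives, for large $N$,

$$
\log B_N\ge q\eta_KN\pi_N/8+\log\rho(\pi_N^2)-\log4\ge N\epsilon_N.\qquad∎
$$

## Proof of Theorem 3.3

We construct one bump, show that it misleads the test at one sample size, and then repeat the construction. In this proof $C$ is an absolute constant. Constants in $O(\cdot)$ may depend on anything except $N$.

### The shape of a bump

For $\beta,\tau>0$, put

$$
U_0(y)=\Phi(y/\tau-\beta\tau),\qquad \epsilon^2=\int U_0^2\,\phi,\qquad \bar U=\int U_0\,\phi.
$$

As $\tau\to\infty$, $U_0(y)/\Phi(-\beta\tau)\to e^{\beta y}$. By log-concavity of $\Phi$, the ratio is at most $e^{(\beta+1)|y|}$ for large $\tau$. Hence $\epsilon\to0$ and

$$
\epsilon^{-1}\int(1+y^2)U_0\,\phi\to(2+\beta^2)e^{-\beta^2/2}.
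$$

Let $\zeta$ be a sufficiently small absolute constant. Fix $\beta$, and then $\tau$, so that

$$
\epsilon\le\zeta,\qquad \int(1+y^2)U_0\,\phi\le\zeta\epsilon,\qquad \tau^2\ge10^7/q. \tag{12}
$$

The density $\nu_0=\phi(1-U_0)/(1-\bar U)$ satisfies

$$
\mathrm{KL}(\nu_0,\phi)\le\frac{\epsilon^2-\bar U^2}{(1-\bar U)^2}<2\epsilon^2,\qquad \bar U-\int U_0\,\nu_0=\frac{\epsilon^2-\bar U^2}{1-\bar U}\ge(1-\zeta^2)\epsilon^2.
$$

The first bound uses the chi-squared divergence.

If $T$ and $T'$ are independent standard Gaussians, $\nu_0$ is the law of $T$ given $T-\tau T'<\beta\tau^2$. Conditioning on $T-\tau T'$ shows that $\nu_0$ is a location mixture of Gaussians of variance $\tau^2/(1+\tau^2)$, with a truncated Gaussian mixing law. Round the mixing variable towards zero onto finer and wider finite grids. The resulting densities converge pointwise to $\nu_0$ under a common Gaussian envelope. By dominated convergence, there is a finite Gaussian mixture $\nu$ with $\|\nu-\nu_0\|_1\le\epsilon^3$ and

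$$
\mathrm{KL}(\nu,\phi)\le2\epsilon^2,\qquad \int U_0\,\nu\le\bar U-0.9\epsilon^2,\qquad \int U_0^2\,\nu\le2\epsilon^2. \tag{13}
$$

### One sample size

Let $p_0$ be a finite Gaussian mixture whose component variances are at most one. Define

$$
w=N^{-1/3},\qquad x_0=2\sqrt\ell,\qquad L=2000\,\epsilon^2Nw,\qquad s^2=\frac{cx_0^2}{2L},
$$

and

$$
p_N(x)=(1-w)p_0(x)+\frac ws\,\nu\Big(\frac{x-x_0}s\Big).
$$

Thus $s$ is of order $N^{-1/3}\sqrt\ell$, and $p_0$ has mass $o(w)$ above $x_0-1$.

**Lemma 4 (One bump).** *For data from $p_N$, the probability that $\log B_N\ge q\epsilon^2N^{2/3}/600$ tends to one, uniformly over fixed splits with $n\ge qN$.*

*Proof.* We bound the marginal likelihood under $H_0$, deduce that the posterior fits the bump with a single Gaussian, and then choose a truncation.

*The marginal likelihood.* Put $\tilde p=(1-w)p_0+w\phi_{x_0,s^2}$. Require the leading stick-breaking weights, means and standard deviations of $g$ to be within $N^{-3}$ of those of $\tilde p$. The prior probability of this event is at least

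$$
N^{-O(1)}\exp\{-(b+cx_0^2/2)/s^2\}=e^{-(1+o(1))L}.
$$

On the event, $\log\{g(x)/\tilde p(x)\}\ge-O\{N^{-2}(x^2+\ell)\}$.

By convexity and (13), $N\,\mathrm{KL}(p_N,\tilde p)\le L/1000$. Both $p_N$ and $\tilde p$ lie between $p_0/2$ and $N$, so the sum $\sum_i\log(p_N/\tilde p)(Z_i)$ has variance $O(N\ell^2)=o(L^2)$. Therefore, with probability tending to one,

$$
\int\prod_{i=1}^N\frac{g(Z_i)}{p_N(Z_i)}\,\Pi(dg)\ge e^{-1.002L}. \tag{14}
$$

We use two standard consequences of such a bound; compare Schwartz (1965) and Barron et al. (1999). First, by Fubini's theorem and Markov's inequality, any set with prior probability at most $e^{-1.003L}$ has $Q$-probability tending to zero in probability.

Second, under any sampling law, the empirical frequency $\hat\pi$ of a set of probability $\pi$ satisfies the Chernoff bound

$$
\mathrm{pr}\{|\sqrt{\hat\pi}-\sqrt\pi|\ge2\sqrt{L/N}\}\le2e^{-4L}.
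$$

This gives a test with both error probabilities at most $2e^{-4L}$ against all $g$ whose square-root probability for the set differs from that of $p_N$ by more than $4\sqrt{L/N}$. By (14), these $g$ also have vanishing $Q$-probability. Let $\tilde G(E)=w^{-1}\int_{x_0+sE}g$. For each fixed bounded set $E$, we conclude that

$$
\big|\tilde G(E)^{1/2}-\nu(E)^{1/2}\big|\le C\epsilon \tag{15}
$$

with $Q$-probability tending to one in probability.

*A single narrow component.* Call an atom *narrow* if it is among the first $N$ stick-breaking atoms and has $|\mu-x_0|\le1$ and $\sigma\le10s$. Under $H$, $\mu/\sigma\sim\mathrm{Normal}(0,1/c)$. So, for fixed $v$,

$$
H\{|\mu-x_0|\le1,\ \sigma\le vs\}\le e^{-(1-o(1))L/v^2}.
$$

The prior probability of two narrow atoms, one with $\sigma\le1.001s$, is therefore at most $N^2e^{-1.007L}$. The prior probability that the weight beyond the first $N$ atoms exceeds $1/N$ is at most $e^{-N}$. We may discard both events. The atoms beyond the first $N$, and the atoms with $\sigma\le10s$ that are not narrow, then contribute $o(1)$ to $\tilde G$ on bounded sets.

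Let $I=[-2,2]$, $d=2+2\{\log(1/\epsilon)\}^{1/2}$ and $E_0=(I-d)\cup(I+d)$. Then $\nu(E_0)\le3\epsilon^2$, so (15) gives $\tilde G(E_0)\le C\epsilon^2$. Any Gaussian density $\psi$ with standard deviation at least $v$ satisfies

$$
\psi(y)\le e^{d^2/(2v^2)}\{\psi(y-d)\psi(y+d)\}^{1/2}\le e^{d^2/(2v^2)}\{\psi(y-d)+\psi(y+d)\}.
$$

Hence atoms with $\sigma>vs$ contribute at most $C\epsilon^2e^{d^2/(2v^2)}$ to $\tilde G(I)$. For $\zeta$ small enough, this is less than $1/4$ when $v=1.001$ and less than $\epsilon$ when $v=10$.

Divide $I$ into 16 intervals of length $1/4$. By (13), (15) and Pinsker's inequality, $\tilde G$ differs from the standard Gaussian law by at most $C\epsilon$ on each. In particular $\tilde G(I)>1/2$. So there is a narrow atom with $\sigma\le1.001s$, and it is the only narrow atom.

Write its contribution to the density of $\tilde G$ as $\phi(y)e^{h(y)}$, where $h$ is a polynomial of degree at most two. On each of the 16 intervals, the integral of $\phi(e^h-1)$ is at most $C\epsilon$ in absolute value.

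Markov's inequality for polynomials gives $\max_I|h'|\le2\max_I|h|$. On an interval containing a maximizer of $|h|$, therefore, $h$ has constant sign and magnitude at least $\max_I|h|/2$. It follows that $\max_I|h|\le C\epsilon$, and so $|h(y)|\le C\epsilon(1+y^2)$ for all $y$.

For $\zeta$ small enough, the narrow atom thus has weight at most $2w$. By (12) and (13),

$$
\int U_0\,\phi\,e^h\ge\bar U-C\zeta\epsilon^2\ge\int U_0\,\nu+0.7\epsilon^2. \tag{16}
$$

*The truncation.* Put $U_*(x)=U_0\{(x-x_0)/s\}$. This is a Gaussian distribution function with mean $x_0+s\beta\tau^2$ and standard deviation $s\tau$. Require the first atom of $u$ to match these parameters to within $N^{-3}$, and its weight to exceed $1-N^{-3}$. Require also $1/100\le1-\theta\le1/50$. This event has $\Pi_1$-probability at least $e^{-(1+o(1))L/\tau^2}$, and it implies $\sup|U-U_*|\le N^{-2}$.

Let $G_1$ be the part of $G$ due to the narrow atom, regarded as a measure of mass at most $2w$. Since $1/G(z)\ge1+G_1\{(z,\infty)\}$,

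$$
\int_x^\infty\frac uG\ge1+\int U\,dG_1-(1+2w)U(x).
$$

By (16), for large $N$ we have $r(x)\ge1+(1-\theta)\xi(x)$, where

$$
\xi(x)=w\Big(\int U_0\,\nu+\frac{\epsilon^2}2\Big)-(1+2w)U_*(x).
$$

The function $\xi$ is bounded and nonrandom. Under $p_N$, its mean is $w\epsilon^2/2+o(w)$, and its second moment is at most $2w\epsilon^2+o(w)$. By Chebyshev's inequality, with probability tending to one,

$$
\sum_{i=1}^n\xi(X_i)\ge0.4\,nw\epsilon^2,\qquad \sum_{i=1}^n\xi(X_i)^2\le3nw\epsilon^2.
$$

The inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$ now gives $\sum_i\log r(X_i)\ge nw\epsilon^2/300$. By (2),

$$
\log B_N\ge Nw\epsilon^2\Big\{\frac q{300}-\frac{2000}{\tau^2}-o(1)\Big\}.
$$

The last condition in (12) completes the proof. ∎

### Repeating the construction

Start with $p^{(0)}=\phi$ and $N_0=2$. Given $p^{(i-1)}$, apply Lemma 4 with $p_0=p^{(i-1)}$, and set $p^{(i)}=p_{N_i}$. Choose $N_i>N_{i-1}$ so large that:

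- the bound of Lemma 4 fails with probability at most $2^{-i}$;
- the new weight satisfies $w_i\le2^{-i}/N_{i-1}$, and the new component variances are at most one;
- the added term has supremum at most $2^{-i}$, and its integral against $e^{x^2/20}$ is at most $2^{-i}$.

The last requirement can be met because $w/s=O(\ell^{-1/2})$ and $we^{x_0^2/20}=N^{-2/15}$.

The densities $p^{(i)}$ converge uniformly and in $L_1$ to a Gaussian mixture density $p\ge\phi/2$ with $\int e^{x^2/20}p<\infty$. This density is regular. Its total variation distance from $p^{(i)}$ is at most

$$
\sum_{h>i}w_h\le2^{-i}/N_i.
$$

Under $p$, the bound of Lemma 4 at sample size $N_i$ therefore fails with probability at most $2^{1-i}$. Conditioning on the splits and applying the Borel–Cantelli lemma proves the theorem, with $\eta=q\epsilon^2/600$. ∎
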